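# Control of the Stefan problem through the free boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-phase Stefan problem with surface tension in dimension $d\ge2$, controlled by a heat source on an open part $\omega$ of the free boundary. The linearization at rest has an infinite-dimensional uncontrollable part. We determine the effect of the nonlinearity on it, for $C^\infty$ solutions and in two geometries.

In the periodic box, where Geshkovski and Maity raised the question, no non-zero temperature can be brought to zero, whatever the time, the set $\omega$ and the size of the control. This follows from a backward uniqueness theorem that holds for every smooth motion of the interface as a graph above the bottom.

For a spherical drop, small-time local null-controllability of smooth compatible data is governed by an explicit number $\mu(\omega)$, independent of the surface tension. It holds if $\mu(\omega)<0$, and fails if $\mu(\omega)>0$ and $\omega$ is Lipschitz. A single cap has a critical half-angle, smaller than $\pi/2$, while two antipodal caps of any size suffice. The case $\mu(\omega)=0$ is left open.

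**AMS Subject Classification.** 93B05, 35R35, 80A22, 93C20.

## 1. Introduction and main results

A melting front can be influenced by heating the liquid behind it, or by heating the front itself, as a laser does. For the Stefan problem with surface tension in a two-dimensional periodic box, Geshkovski and Maity [GM] proved that the first method brings every small perturbation exactly to rest. Whether the second method does so is the first open problem in their concluding list [GM, Section 7]. We answer this question for smooth solutions, and show that the answer changes when the interface is a sphere.

### 1.1. Setup

Fix $d\ge2$ and $\sigma>0$. The liquid fills a domain $\Omega(t)$ described by a height function $h(t,x)$, $x\in\Gamma$.

* **The box.** Here $\Gamma=\mathbb T^{d-1}$, $h>-2$, and $\Omega(t)=\{(x,z):0<z<2+h(t,x)\}$. The temperature vanishes on the bottom $z=0$. For $d=2$ this is the setting of [GM].
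* **The drop.** Here $\Gamma=\mathbb S^{d-1}$, $h>-1$, and $\Omega(t)=\{rx:0\le r<1+h(t,x)\}$.

We write $\Omega$ for the domain with $h=0$, and $\Gamma(t)$ for the free boundary. Let $\kappa(h)$ be the sum of the principal curvatures of $\Gamma(t)$, positive where $\Omega(t)$ is convex. Let $\mathbf n$ be the outward normal, scaled so that its vertical (or radial) component is $1$. The system is

$$
\begin{cases}
\partial_t\varrho-\Delta\varrho=0&\text{in }\Omega(t),\\
\varrho=\sigma(\kappa(h)-\kappa(0))&\text{on }\Gamma(t),\\
\partial_th+\nabla\varrho\cdot\mathbf n=u&\text{on }\Gamma(t).
\end{cases}\tag{1.1}
$$

Let $\omega\subset\Gamma$ be open and non-empty. A *control* for (1.1) in time $T$ is a function $u\in C^\infty(\mathbb R\times\Gamma)$ that vanishes outside $[0,T]\times\omega$. Throughout, *smooth* means $C^\infty$ up to the boundary, including the initial and final times.

### 1.2. Main results

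In the box the answer is negative, with no smallness assumption.

**Theorem 1.1.** *Consider the box. Let $(\varrho,h)$ be smooth on $[0,T]$ and satisfy the bottom condition and the first two equations of (1.1). If $\varrho(T)\equiv0$, then $\varrho\equiv0$ and $\nabla h\equiv0$ on $[0,T]$.*

*In particular, no smooth solution of (1.1) with $\varrho(0)\not\equiv0$ comes to rest in finite time, even if $\omega=\Gamma$.*

For the drop we describe the state on the unit ball. Fix a smooth function $\chi$, equal to $0$ near $0$ and to $1$ near $1$. For small $h$, set

$$y(t,rx)=\varrho\big(t,(r+\chi(r)h(t,x))x\big),\qquad X=(y,h).$$

A datum $X^0$ is *compatible* if some smooth $X$ with $X(0)=X^0$ solves (1.1) with $u=0$, up to errors that vanish to infinite order at $t=0$. Time slices of smooth uncontrolled solutions are compatible. So is $(y^0,0)$ for $y^0\in C_c^\infty(\Omega)$.

The drop is *small-time locally null-controllable* if, for all $T,\delta>0$ and $m\in\mathbb N$, there are $\delta'>0$ and $m'\in\mathbb N$ with the following property. For every compatible datum with $\|X^0\|_{C^{m'}}\le\delta'$, there are a control and a smooth solution such that

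$$X(0)=X^0,\qquad X(T)=0,\qquad \|X\|_{C^m}+\|u\|_{C^m}\le\delta.$$

Let $\mathcal J$ be the linearization of $\kappa$ at $0$. Thus $\mathcal J=-\Delta_\Gamma$ for the box and $\mathcal J=-\Delta_\Gamma-(d-1)$ for the drop. On the sphere, define

$$
\mathbf q(f)=\operatorname{Re}\Big[(1+i)\int_\Gamma x\,\bar f\,\mathcal Jf\Big]\in\mathbb R^d,
\qquad
\mu(\omega)=\max_{|e|=1}\ \inf_{0\ne f\in C_c^\infty(\omega;\mathbb C)}\frac{e\cdot\mathbf q(f)}{\|f\|_{H^1}^2}.
$$

**Theorem 1.2.** *Consider the drop.*

1. *If $\mu(\omega)<0$, the drop is small-time locally null-controllable.*
2. *If $\mu(\omega)>0$ and $\omega$ has Lipschitz boundary, it is not. More precisely, there are $T_0,\delta>0$, $m\in\mathbb N$ and $y_*\in C_c^\infty(\Omega)$ such that no smooth controlled solution with $\|X\|_{C^m}\le\delta$ leads from $(\varepsilon y_*,0)$ to $0$ in a time $T\le T_0$, for any $\varepsilon>0$.*

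**Corollary 1.1.** *The drop is small-time locally null-controllable if $\omega$ lies in no closed hemisphere. If $\omega$ is a cap of half-angle $\alpha$, this property holds for $\alpha>\alpha_d$ and fails for $\alpha<\alpha_d$. Here $\alpha_d\in(0,\pi/2)$ is the first zero of the solution of*

$$F''+(d-2)\cot\phi\;F'+\big(d-1+\tfrac12\tan^2\phi\big)F=0,\qquad F(0)=1,\quad F'(0)=0.$$

Numerical integration, which the proofs do not use, gives $\alpha_2\approx1.40$ and $\alpha_3\approx1.42$.

Neither theorem can be read off the linearized system

$$
\partial_ty-\Delta y=0\ \text{ in }\Omega,\qquad y=\sigma\mathcal Jh,\quad\partial_th+\partial_ny=u\ \text{ on }\Gamma,\tag{1.2}
$$

supplemented in the box by the bottom condition. Let $\Pi$ be the orthogonal projection onto $\ker\mathcal J$, acting in the variable $x$. It extracts the horizontal mean in the box, and the harmonics of degree one in the drop. Set

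$$\mathscr H=L^2(\Omega)\times H^1(\Gamma),\qquad\mathscr H_0=\{(y,h)\in\mathscr H:\Pi y=0\}.$$

**Theorem 1.3.** *In either geometry, let $\omega$ be open and non-empty and let $0<\tau\le1$. System (1.2) can be steered from $X^0\in\mathscr H$ to $0$ in time $\tau$ if and only if $X^0\in\mathscr H_0$. In that case there is a null control $u\in C_c^\infty((0,\tau)\times\omega)$ with $\|u\|_{C^m}\le e^{C_m/\tau}\|X^0\|_{\mathscr H}$ for every $m$.*

### 1.3. Strategy of proof

***Part 1.** The linear system.* When $\omega=\Gamma$ the height can be prescribed, and Theorem 1.3 reduces to Dirichlet control of the heat equation. The Lebeau–Robbiano method then localizes the control.

***Part 2.** The quadratic term.* To second order, the missing component $\Pi y$ solves a heat equation whose boundary value has principal part $-\Pi(h\,\partial_ny)$. Both nonlinear theorems come from the study of this term.

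***Part 3.** The drop.* A fast oscillation of $h$ in time, with profile $f$, produces a boundary value in the direction $-\mathbf q(f)$. If $\mu(\omega)<0$, every direction is available. We can then imitate a null control of the heat equation, and remove the errors by iterating on shrinking time intervals. If $\mu(\omega)>0$, one component of the quadratic term is coercive in small time.

***Part 4.** The box.* Near a hypothetical extinction time we use a strongly log-convex weight $w(t)$. We construct a backward caloric function with zero boundary values whose flux is almost $w$. Testing against it shows that the $w$-weighted integral of $h\,\partial_ny$ is of cubic order. However, a Carleman estimate confines the solution to a thin layer along the interface, and in such a layer that integral is coercive.

### 1.4. Outline

Section 2 discusses earlier work and the scope of the results. Section 3 collects the linear tools. Sections 4, 5 and 6 prove Theorems 1.3, 1.2 and 1.1 respectively. Section 7 lists open problems.

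### 1.5. Notation

We write $f\lesssim g$ for $f\le Cg$. The $C^m$ norm of a function of $t$ includes time derivatives. A function is *flat* at a given time if all its derivatives vanish at that time. We often use the following interpolation fact: given $k$ and $\beta<1$, there is $m$ such that $\|f\|_{C^k}\lesssim\|f\|_{H^{-1}}^{\beta}\|f\|_{C^m}^{1-\beta}$ on a fixed space-time cylinder.

## 2. Discussion

### 2.1. Previous work

The closest work is [GM], where the control acts in the bulk and the linearization is null-controllable. Other results for the Stefan problem cover one space dimension [BFS], radial solutions [LY], and the temperature alone in a regularized model [DF]. In all of them the control acts away from the interface.

Control through a free boundary is known for capillary water waves [ABH] and for a one-dimensional fluid–particle system [CMRT]. Court [Co] obtains approximate controllability for a linear two-fluid model. We know of no earlier result of this type for the multi-dimensional Stefan problem.

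Recovering lost directions by a power series expansion goes back, for PDEs, to Coron and Crépeau [CC]. Infinitely many directions are recovered by the return method in [CGR]. Beauchard and Marbach [BM] recover infinitely many at the quadratic order, for a specially designed nonlinearity and rough scalar controls. Quadratic obstructions of fractional order, and their analysis by Fourier transform in time, are developed in [M1, BM, CKN, BMP]. The proof of Theorem 1.2 follows the general plan of these works, and its time iteration is of the kind surveyed in [M2]. Representing a vector by squared amplitudes of oscillations is Nash's device [N]. The corrected unknown of Section 5.1 is Alinhac's [A].

Theorem 1.1 is reminiscent of backward uniqueness in a half-space without boundary conditions [ESS]. That statement is false in a bounded domain, since the heat equation there is null-controllable from the boundary. Theorem 1.1 says that a non-trivial smooth null control is never the mean curvature of the moving graph on which it is applied.

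### 2.2. Scope of the results

**Remark 1** (The role of the nonlinearity). In the box, Theorem 1.3 steers every datum with $\Pi y^0=0$ to rest in the linearized system. Theorem 1.1 shows that the nonlinearity destroys even this partial controllability. It does not use the Stefan condition, so it applies to any law of motion for the interface.

**Remark 2** (Regularity). Theorems 1.1 and 1.2 concern the same class of smooth solutions. We make no claim about controls that become singular at the final time. Theorem 1.2(2) also requires the trajectory to be small in a fixed $C^m$ norm, and we have not tried to lower $m$.

## 3. The linear semigroup

### 3.1. Functional setting

Expand in eigenfunctions of $-\Delta_\Gamma$. On a mode with eigenvalue $\nu^2$, which we say has frequency $\nu$, the operator $\mathcal J$ is a number $j$. The generator of (1.2) on this mode is $\mathbf A(y,h)=(\Delta y,-\partial_ny)$, with the condition $y|_\Gamma=\sigma jh$.

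If $j>0$, then, as in [GM], $-\mathbf A$ is self-adjoint for the squared norm $\|y\|^2+\sigma j|h|^2$, with quadratic form $\int|\nabla y|^2$. The Poincaré and trace inequalities give

$$\int_\Omega|\nabla y|^2\gtrsim\nu^2\|y\|^2+\|y\|_{L^2(\Gamma)}^2\gtrsim\nu^2\big(\|y\|^2+\sigma j|h|^2\big).$$

Only finitely many modes have $j\le0$, and only the radial mode of the drop has $j<0$. On these modes, replace $y$ by $y-\sigma jh$. Then $\mathbf A$ becomes a perturbation, of relative bound zero, of the Dirichlet Laplacian acting on the first component. Summing over the modes gives the following.

**Lemma 3.1.** *The operator $\mathbf A$ generates an analytic semigroup on $\mathscr H$. For $0<t\le2$, its norm on frequencies $\ge\nu$ is at most $Ce^{-c\nu^2t}$. In particular, each time and tangential derivative of $e^{t\mathbf A}X^0$ is $O(t^{-C}\|X^0\|_{\mathscr H})$ in $\mathscr H$.*

### 3.2. The Dirichlet-to-Neumann operator of the ball

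For $\operatorname{Re}s\ge1$, let $\mathcal N(s)$ be the Dirichlet-to-Neumann operator of $s-\Delta$ in the unit ball. On harmonics of degree $l$ it is a number $\mathcal N_l(s)$, and $\mathcal J$ equals $j_l=(l-1)(l+d-1)$.

**Lemma 3.2.** *For $\operatorname{Re}s\ge1$,*

$$l+|s|^{1/2}\lesssim\operatorname{Re}\mathcal N_l\le|\mathcal N_l|\lesssim l+|s|^{1/2},\qquad|\mathcal N_l-\sqrt s|\lesssim1+l^2|s|^{-1/2}.$$

*Moreover, there is $s_0\ge1$ such that $|s+\sigma j_l\mathcal N_l|\gtrsim|s|+(1+l)^2|\mathcal N_l|$ for $\operatorname{Re}s\ge s_0$.*

*Proof.* Let $v$ solve $(s-\Delta)v=0$ with a normalized harmonic of degree $l$ as boundary value, and let $Y(r)$ be its radial factor. Then

$$\mathcal N_l=\|\nabla v\|^2+s\|v\|^2,\tag{3.1}$$

so $\operatorname{Re}\mathcal N_l\gtrsim1+l$ by the trace theorem. The function $|Y|^2$ is subharmonic, so $|Y|\le1$. Apply Green's formula against the radial factors $r^l$ and $\chi(r)e^{\sqrt s(r-1)}$. This gives, respectively,

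$$|\mathcal N_l-l|\le\frac{|s|}{l+d},\qquad|\mathcal N_l-\sqrt s|\lesssim\int_0^1(|s|^{1/2}+l^2)\,e^{-(1-r)\sqrt{|s|/2}}\,dr.$$

The stated bounds follow, using the first inequality when $|s|\le C(1+l)^2$ and the second otherwise.

By (3.1), $s$ and $\mathcal N_l$ lie in the same quadrant. This proves the last assertion for $l\ge2$. For $l\le1$ it follows from $|\mathcal N_l|\lesssim|s|^{1/2}$. ∎

## 4. Proof of Theorem 1.3

The function $\Pi y$ solves the heat equation with zero Dirichlet data, so the condition $\Pi y^0=0$ is necessary. We prove sufficiency in three steps.

**Step 1.** *Smoothing a control.* Suppose that $\mathcal U$ is a linear map, of norm at most $e^{C/\tau}$, which assigns to each datum in $\mathscr H_0$ a null control in $L^2(0,\tau/2;H^1(\Gamma))$. Suppose also that these controls are supported in a fixed compact subset of $\omega$.

Let $G$ be the group of translations, or rotations, of $\Gamma$. Let $\theta(s,R)$ be a smooth probability density, supported where $s\in(\tau/8,\tau/4)$ and $R\in G$ is near the identity, with derivatives bounded by powers of $1/\tau$. Put

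$$u(t)=\iint\theta(s,R)\,R\big[\mathcal UR^{-1}e^{s\mathbf A}X^0\big](t-s)\,ds\,dR.$$

This is an average of null controls for $X^0$, and so it is a null control. By a change of variables in $(s,R)$, derivatives of $u$ in $t$ and $x$ fall on $\theta(s,R)R^{-1}e^{s\mathbf A}X^0$. Lemma 3.1 then gives $\|u\|_{C^m}\le e^{C_m/\tau}\|X^0\|_{\mathscr H}$.

The heat equation in $\Omega$ is null-controllable by $L^2$ Dirichlet data on $\Gamma$, at cost $e^{C/\tau}$ [FI]. The same averaging applies to it, and gives:

> **(D)** Every $p\in L^2(\Omega)$ has a smooth Dirichlet null control $g$ in time $\tau$, supported in $[\tau/8,3\tau/4]\times\Gamma$, with $\|g\|_{C^m}\le e^{C_m/\tau}\|p\|$.

By projecting, we may take $\Pi g=g$ if $\Pi p=p$, and $\Pi g=0$ if $\Pi p=0$.

**Step 2.** *Control from all of $\Gamma$.* Let $X^0\in\mathscr H_0$. On $[0,\tau/2]$, let $h$ be the height of the free solution, cut off smoothly between $\tau/4$ and $\tau/2$. Let $y$ solve the heat equation with boundary value $\sigma\mathcal Jh$. Then $\Pi y=0$.

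On $[\tau/2,\tau]$, let $h=(\sigma\mathcal J)^{-1}g$, where $g$ is given by (D) for the datum $y(\tau/2)$. Then $u=\partial_th+\partial_ny$ is a null control for (1.2). By Lemma 3.1 and (D), its norm in $L^2(0,\tau;H^1(\Gamma))$ is at most $e^{C/\tau}\|X^0\|_{\mathscr H}$.

**Step 3.** *Localization.* By duality, every adjoint trajectory $(\zeta,\ell)$ in $\mathscr H_0^*$ satisfies

$$\|(\zeta,\ell)(0)\|_{\mathscr H_0^*}\le e^{C/\tau}\|\ell\|_{L^2(0,\tau;H^{-1}(\Gamma))}.$$

Fix $0\ne\chi_0\in C_c^\infty(\omega)$. If only frequencies $\le\nu$ are present, the spectral inequality [JL] gives $\|\ell(t)\|_{L^2}\le Ce^{C\nu}\|\chi_0\ell(t)\|_{L^2}$. The Hilbert Uniqueness Method therefore provides a control $\chi_0^2\ell$, linear in the datum, that cancels the frequencies $\le\nu$ at cost $e^{C(\nu+1/\tau)}$.

We conclude by the iteration of [LR], in the form used in [GM, Section 5]. Take consecutive intervals of length $2^{-k}\tau$, $k\ge2$. On the first half of each, cancel the frequencies up to $\beta2^k/\tau$. On the second half, let the solution decay. By Lemma 3.1, step $k$ multiplies the norm by at most $\exp\big((C(1+\beta)-c\beta^2)2^k/\tau\big)$. For a large fixed $\beta$, the resulting null control has cost $e^{C/\tau}$. Step 1 completes the proof. ∎

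## 5. Proof of Theorem 1.2

### 5.1. Change of variables

Let $P=\partial_t-\Delta$. Suppose that $P\varrho=0$ and $y=\varrho\circ(\mathrm{id}+Z)$, where $Z$ is a time-dependent vector field, also regarded as a differential operator. Write $O_k$ for a term bounded by the $k$-th power of the $C^3$ norm of $(y,Z)$.

By the chain rule, $Py$ equals $[P,Z]y$ plus terms that are linear in $y$ and at least quadratic in $Z$. Hence $\tilde y=y-Zy$ satisfies

$$Py=O_2,\qquad P\tilde y=-ZPy+O_3=O_3.\tag{5.1}$$

For the drop, $Z=\chi h\,\partial_r$, and (1.1) takes the form

$$Py=F_1,\qquad y|_\Gamma-\sigma\mathcal Jh=F_2,\qquad\partial_th+\partial_ry=u+F_3.\tag{5.2}$$

The $F_i$ are smooth functions that vanish to second order at zero. Their arguments are $(\nabla y,\nabla^2y,h,\nabla h,\nabla^2h,\partial_th)$ for $F_1$, $(h,\nabla h,\nabla^2h)$ for $F_2$, and $(h,\nabla h,\nabla y)$ for $F_3$.

With $\varphi=\log(1+h)$, the curvature is

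$$\kappa=e^{-\varphi}\Big(\frac{d-1}{\sqrt{1+|\nabla\varphi|^2}}-\operatorname{div}\frac{\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}\Big).$$

Its quadratic part $\kappa_2(h)$ is a combination of $h^2$, $|\nabla h|^2$ and $h\Delta_\Gamma h$. So $|\Pi\kappa_2(h)|\lesssim\|h\|_{H^1}^2$. Since $\Pi\mathcal J=0$, we obtain

$$P\,\Pi\tilde y=O_3,\qquad\Pi\tilde y|_\Gamma=g[X]+O_3,\qquad g[X]:=\Pi\big(\sigma\kappa_2(h)-h\,\partial_ry\big).\tag{5.3}$$

### 5.2. Well-posedness

The following statement is of a standard type (compare [EPS]). We prove the version that we need.

**Proposition 5.1.** *Given $m$ and $\delta>0$, there are $m'$ and $\delta'>0$ with the following property. Let $X^0$ be compatible, and let $u$ be smooth and vanish for $t\le0$. If both have $C^{m'}$ norm at most $\delta'$, then (5.2) has a smooth solution on $[0,2]$ with $X(0)=X^0$ and $\|X\|_{C^m}\le\delta$. Its restriction to $[0,t]$ depends only on $X^0$ and $u|_{[0,t]}$.*

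*For the linear system with zero datum, $\|X\|_{C^m}\lesssim\|u\|_{C^{m'}}$.*

*Proof.* Let $\mathsf H^\rho$ consist of the restrictions to $t<3$ of the functions in $L^2(\mathbb R;H^\rho)\cap H^{\rho/2}(\mathbb R;L^2)$ that vanish for $t<-1$. For a large even integer $k$, put

$$\mathbb E=\{y\in\mathsf H^{k+2}(\Omega),\ (1-\Delta_\Gamma)h\in\mathsf H^{k+3/2}(\Gamma),\ \partial_th\in\mathsf H^{k+1/2}(\Gamma)\},$$

$$\mathbb F=\mathsf H^k(\Omega)\times\mathsf H^{k+3/2}(\Gamma)\times\mathsf H^{k+1/2}(\Gamma).$$

The left side of (5.2) defines an isomorphism $\mathbb L:\mathbb E\to\mathbb F$ with causal inverse. Indeed, the Dirichlet problem for $P$ is an isomorphism from $\mathsf H^{k+2}$ onto $\mathsf H^k\times\mathsf H^{k+3/2}$ [LM]. This reduces the claim to right sides $(0,0,f)$. The Laplace transform then gives $\hat h=(s+\sigma\mathcal J\mathcal N(s))^{-1}\hat f$, and Lemma 3.2 and the Paley–Wiener theorem apply. This also proves the linear assertion.

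The equations determine the Taylor series of $X$ at $t=0$. Borel's lemma gives a smooth $X^a$ with this Taylor series, which is small in a prescribed $C^n$ norm if $X^0$ is small in a suitable $C^{m'}$ norm. By compatibility, $f=\big(F(X^a)-\mathbb LX^a+(0,0,u)\big)1_{t>0}$ is smooth. It remains to solve

$$\mathbb LW=F(X^a+W)-F(X^a)+f.$$

For large $k$ the spaces $\mathsf H^\rho$ involved are algebras, stable under smooth composition. So Picard iteration from $W=0$ converges to a small solution, and it preserves causality.

For smoothness we use the parameter trick, as in [EPS]. Small time translates and rotations of $W$ solve the same equation on $t<5/2$, with translated and rotated $X^a$ and $f$. By the implicit function theorem they depend smoothly on these parameters. Hence all time and angular derivatives of $W$ have the regularity of $\mathbb E$. The first equation then gives the radial derivatives, and near the origin it is the heat equation. ∎

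Fix $m_1$ such that, on $[t_0,2]$ with $0\le t_0\le1$,

$$\|W\|_{C^4}\lesssim\big(\sup_t\|W\|_{\mathscr H}\big)^{0.9}\|W\|_{C^{m_1}}^{0.1}.\tag{5.4}$$

**Lemma 5.1.** *There is $\delta_1>0$ with the following property. Let $X$ solve (5.2) on $[t_0,2]$ with $\|X\|_{C^{m_1}}\le\delta_1$. Let $X^{\rm lin}$ solve (1.2) with the same control and the same value at $t_0$. With $b=\|X(t_0)\|_{\mathscr H}+\|u\|_{C^1([t_0,2]\times\Gamma)}$, we have on $[t_0,2]$*

$$\|X\|_{C^4}\lesssim b^{0.9},\qquad\sup_t\|X-X^{\rm lin}\|_{\mathscr H}\lesssim b^{1.8}.$$

*Proof.* Subtract $\chi(r)F_2$ from $y$, and apply Duhamel's formula and (5.4):

$$\sup\|X-X^{\rm lin}\|_{\mathscr H}\lesssim\|F\|_{C^2}\lesssim\|X\|_{C^4}^2\lesssim\sup\|X\|_{\mathscr H}^{1.8}.$$

Since $\sup\|X^{\rm lin}\|_{\mathscr H}\lesssim b$, absorption gives $\sup\|X\|_{\mathscr H}\lesssim b$. Both bounds follow. ∎

### 5.3. Oscillating controls

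**Proposition 5.2.** *Assume $\mu(\omega)<0$. Let $0<\tau\le1$ and $N\ge1$, and let $p=\Pi p$ satisfy $\|p\|_{L^2(\Omega)}\le\varepsilon$. There is $u^\sharp\in C_c^\infty((0,\tau)\times\omega)$ such that the solution $X^\sharp$ of (1.2) with zero datum has the following properties.*

1. *$X^\sharp=0$ for $t\ge3\tau/4$.*
2. *$\|u^\sharp\|_{C^m}+\|X^\sharp\|_{C^m}\le e^{C_m/\tau}N^{C_m}\varepsilon^{1/2}$ for every $m$.*
3. *The solution of the heat equation with initial value $p$ and boundary value $g[X^\sharp]$ has $L^2$ norm at most $e^{C/\tau}N^{-1/2}\varepsilon$ at time $\tau$.*

*Proof.* In this proof, constants in $O(\cdot)$ may be as large as $e^{C/\tau}$. We identify $g\in\ker\mathcal J$ with the vector $\int_\Gamma xg$.

**Step 1.** *Amplitudes.* Since $\mu(\omega)<0$, the convex cone generated by the vectors $\mathbf q(f)$ lies in no closed half-space. It is therefore all of $\mathbb R^d$. So there are $f_1,\dots,f_n\in C_c^\infty(\omega;\mathbb C)$ whose vectors $\mathbf q(f_k)$ span $\mathbb R^d$ and sum to zero. Choose linear forms $\ell_k$ with $\sum_k\ell_k(v)\mathbf q(f_k)=-v$ for all $v$.

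Let $g_*=\Pi g_*$ be the control given by (D) for $p$ in time $\tau/4$. Let $\zeta\in C_c^\infty(0,\tau/4)$ equal $1$ on $[\tau/32,3\tau/16]$, with $\zeta^{(m)}=O(\tau^{-m})$. Take $M=e^{C/\tau}\varepsilon\ge2\max_k\|\ell_k(g_*)\|_\infty$, and set $a_k=\zeta\,(M+\ell_k(g_*))^{1/2}$. Then

$$\sum_ka_k^2\,\mathbf q(f_k)=-g_*,\qquad\|a_k\|_{C^m}\le e^{C_m/\tau}\varepsilon^{1/2}.\tag{5.5}$$

**Step 2.** *Oscillations.* Put $N_k=kN$, $c_0^2=2\sqrt2/\sigma$, and

$$h^\flat=c_0\sum_kN_k^{-1/4}a_k(t)\operatorname{Re}\big(e^{iN_kt}f_k\big).$$

Let $X=(y,h)$ solve (1.2) with zero datum and control $\partial_th^\flat$. On $\operatorname{Re}s=s_0$ we have $\hat h=s(s+\sigma\mathcal J\mathcal N)^{-1}\hat h^\flat$ and $\widehat{\partial_ry}=\sigma\mathcal J\mathcal N\hat h$. By Lemma 3.2,

$$\frac s{s+\sigma j_l\mathcal N_l}=1+O\big((1+l)^3|s|^{-1/2}\big),\qquad\frac{s\mathcal N_l}{s+\sigma j_l\mathcal N_l}=\sqrt s+O\big((1+l)^4\big).$$

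The transform of $a_ke^{iN_kt}$ is $\hat a_k(s-iN_k)$. Both $|s|^{-1/2}$ and $|\sqrt s-\sqrt{iN_k}|$ are $\lesssim N^{-1/2}|s-iN_k|$. Since the $f_k$ are smooth, Plancherel's theorem gives, in $L^2(0,1;H^1(\Gamma))$,

$$h=h^\flat+O(N^{-3/4}\varepsilon^{1/2}),$$

$$\partial_ry=c_0\sigma\sum_kN_k^{1/4}a_k\operatorname{Re}\big(e^{i\pi/4}e^{iN_kt}\mathcal Jf_k\big)+O(N^{-1/4}\varepsilon^{1/2}).$$

Multiply these expansions. The non-oscillating part of $\int_\Gamma xh\,\partial_ry$ is $\sum_ka_k^2\mathbf q(f_k)$. The term $\Pi\kappa_2(h)$ is $O(N^{-1/2}\varepsilon)$ in $L^1(0,1)$. By (5.5),

$$g[X]=g_*+\sum_{0<|k|\le2n}b_k(t)e^{ikNt}+O(N^{-1/2}\varepsilon)\quad\text{in }L^1(0,1),\tag{5.6}$$

where the $b_k$ are supported in $(0,\tau/4)$ and $\|b_k\|_{C^1}=O(\varepsilon)$.

**Step 3.** *Return to zero.* We have $X(\tau/2)=\int_0^{\tau/4}e^{(\tau/2-t)\mathbf A}(0,\partial_th^\flat)\,dt$. Integrating by parts and using Lemma 3.1, we find $\|X(\tau/2)\|_{\mathscr H}=O(N^{-1}\varepsilon^{1/2})$. This state lies in $\mathscr H_0$, so Theorem 1.3 steers it to zero during $(\tau/2,3\tau/4)$.

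Let $u^\sharp$ be the sum of the two controls. Property 1 holds, and property 2 follows from Proposition 5.1. The second control changes the solution by $O(N^{-1}\varepsilon^{1/2})$ in $C^2$. So (5.6) also holds for $g[X^\sharp]$.

A boundary value $g(t)\in\ker\mathcal J$ supported in $[0,3\tau/4]$ contributes $\int\mathcal K(\tau-t)g(t)\,dt$ to the solution of the heat equation at time $\tau$. The kernel $\mathcal K$ and its derivative are bounded by a power of $1/\tau$ on $[\tau/4,\tau]$. In (5.6), the term $g_*$ cancels the contribution of $p$. The oscillating terms contribute $O(N^{-1}\varepsilon)$, after one integration by parts. This proves property 3. ∎

### 5.4. Proof of Theorem 1.2(1)

We may assume $T\le1$, $m\ge m_1$ and $\delta\le\delta_1$. Let $m'\ge m$ and $\delta'\le\delta/2$ be given by Proposition 5.1 for $m$ and $\delta/2$. For $j\ge j_0$, with $j_0$ large, set

$$\tau_j=\frac{Tj_0}{2j(j+1)},\qquad N_j=e^{20j^3},\qquad\varepsilon_j=e^{-j^4}.$$

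Let $t_{j_0}=0$ and $t_{j+1}=t_j+2\tau_j$, so that $t_j\to T$. We write $E$ for any factor $e^{Cj^3}$ with $C$ independent of $j$ and $j_0$.

Take a compatible datum with $\|X^0\|_{C^{m'}}\le\delta'$ and $\|X^0\|_{\mathscr H}\le\varepsilon_{j_0}$. We construct $u$ on successive intervals, with compact support in each $(t_j,t_{j+1})\times\omega$, so that

$$\|X(t_j)\|_{\mathscr H}\le\varepsilon_j,\qquad\|u\|_{C^k([t_j,t_{j+1}]\times\Gamma)}\le e^{C_kj^3}\varepsilon_j^{1/2}\quad\text{for all }k.\tag{5.7}$$

At each stage, $X$ denotes the solution on $[0,2]$ for the control built so far, extended by zero. For large $j_0$, the second bound in (5.7) keeps this control below $\delta'$ in $C^{m'}$. So Proposition 5.1 and Lemma 5.1 always apply.

Assume that $\|X(t_j)\|_{\mathscr H}\le\varepsilon_j$, and drop the index from $\tau$, $N$ and $\varepsilon$.

*First half of the interval.* On $[t_j,t_j+\tau]$, use the control $u^\sharp$ of Proposition 5.2 with $p=\Pi y(t_j)$. Lemma 5.1 and (5.4) give, on $[t_j,2]$,

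$$\|X\|_{C^4}\le E\varepsilon^{0.45},\qquad\sup\|X-X^\sharp\|_{\mathscr H}\le E\varepsilon^{0.9},\qquad\|X-X^\sharp\|_{C^4}\le E\varepsilon^{0.81}.$$

Hence $|g[X]-g[X^\sharp]|\le E\varepsilon^{1.26}$, and the $O_3$ terms in (5.3) are at most $E\varepsilon^{1.35}$. At $t_j$ and $t_j+\tau$ we have $X^\sharp=0$, so $|\tilde y-y|\le E\varepsilon^{1.62}$ at these times. By (5.3), the maximum principle and Proposition 5.2,

$$\|\Pi y(t_j+\tau)\|_{L^2}\le e^{C/\tau}N^{-1/2}\varepsilon+E\varepsilon^{1.26},\qquad\|X(t_j+\tau)\|_{\mathscr H}\le E\varepsilon^{0.9}.$$

*Second half.* Write $X(t_j+\tau)$ as $(\Pi y,0)$ plus an element of $\mathscr H_0$. Use the control that Theorem 1.3 provides for the latter. It satisfies the bound in (5.7). By Lemma 5.1,

$$\|X(t_{j+1})\|_{\mathscr H}\le C\|\Pi y(t_j+\tau)\|_{L^2}+E\varepsilon^{1.62}\le e^{Cj^2-10j^3}\varepsilon_j+E\varepsilon_j^{1.26}.$$

For large $j$ we have $\varepsilon_{j+1}\ge e^{-5j^3}\varepsilon_j$. So the right side is at most $\varepsilon_{j+1}$ if $j_0$ is large, and the induction closes.

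By (5.7), all derivatives of $u$ tend to zero as $t\to T$. Thus $u$ is a control in time $T$. The solution that Proposition 5.1 associates with it is smooth and, by causality, satisfies (5.7). Therefore $X(T)=0$. ∎

### 5.5. A coercivity estimate

For a unit vector $e$, put $\theta(x)=e\cdot x$. Since $\Delta_\Gamma\theta=-(d-1)\theta$, integration by parts gives

$$e\cdot\mathbf q(f)=\int_\Gamma\theta|\nabla f|^2-\frac{d-1}2\,\theta|f|^2-\nabla\theta\cdot\operatorname{Im}(\bar f\nabla f).\tag{5.8}$$

Testing with rapidly oscillating functions supported near a point shows that

$$\inf_f\frac{e\cdot\mathbf q(f)}{\|f\|_{H^1}^2}\le\inf_\omega\theta.\tag{5.9}$$

Now assume that $\mu=\mu(\omega)>0$ and that $\omega$ is Lipschitz. Let $e$ attain the maximum in the definition of $\mu$, so that $\theta\ge\mu$ on $\omega$. Set $\|v\|_s^2=\|v\|_{H^{3/2}}^2+|s|^{1/2}\|v\|_{H^1}^2$.

**Lemma 5.2.** *Let $\operatorname{Re}s=1$, $v\in C^\infty(\Gamma;\mathbb C)$ and $R=(s+\sigma\mathcal J\mathcal N(s))v$. Then*

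$$\operatorname{Re}\int_\Gamma\theta\,\bar v\,\mathcal J\mathcal N(s)v\ge c\|v\|_s^2-C\|v\|_{H^1}^2-C\|R\|_{L^2(\Gamma\setminus\omega)}^2.$$

*Proof.* Choose a smooth function $\vartheta>0$ on $\Gamma$ that equals $\theta$ on $\omega$. Since $\operatorname{Re}s=1$,

$$\sigma\operatorname{Re}\int(\theta-\vartheta)\bar v\,\mathcal J\mathcal Nv=\operatorname{Re}\int(\theta-\vartheta)\bar v\,(R-sv)=O\big(\|v\|_{L^2}^2+\|R\|_{L^2(\Gamma\setminus\omega)}^2\big).$$

It therefore suffices to treat the form $b_s(v,v')=\int\vartheta\bar v\,\mathcal J\mathcal N(s)v'$. By Lemma 3.2, $|b_s(v,v')|\lesssim\|v\|_s\|v'\|_s$.

**Step 1.** *A Gårding inequality.* Write $\Delta_\Gamma=\sum D_\alpha^2$, where the $D_\alpha$ are the rotation fields. They commute with $\mathcal N$, so

$$b_s(v,v)=\sum_\alpha\int\vartheta\,\overline{D_\alpha v}\,\mathcal ND_\alpha v+\sum_\alpha\int(D_\alpha\vartheta)\bar v\,\mathcal ND_\alpha v-(d-1)\int\vartheta\bar v\,\mathcal Nv.$$

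Extend $\vartheta$ harmonically to the ball, and extend $D_\alpha v$ to a solution $Y_\alpha$ of $(s-\Delta)Y_\alpha=0$. The first sum has real part

$$\sum_\alpha\Big(\int_\Omega\vartheta\big(|\nabla Y_\alpha|^2+|Y_\alpha|^2\big)+\frac12\int_\Gamma\partial_r\vartheta\,|D_\alpha v|^2\Big).$$

The volume terms are bounded below using (3.1) and Lemma 3.2. The last two terms of $b_s(v,v)$ are $\lesssim\|v\|_s(\|v\|_{H^{1/2}}+|s|^{1/4}\|v\|_{L^2})$. Hence

$$\operatorname{Re}b_s(v,v)\ge c\|v\|_s^2-C\|v\|_{H^1}^2-C|s|^{1/2}\|v\|_{L^2}^2.\tag{5.10}$$

**Step 2.** *Large $s$.* Suppose that the desired inequality for $b_s$ fails with $c=1/j$ and $C=j$, for some $s_j$ and $v_j$. By (5.10), $|s_j|\to\infty$. After conjugating we may assume $\operatorname{Im}s_j\to+\infty$. Normalize so that $\|v_j\|_{s_j}^2=|s_j|^{1/2}$. Then

$$\limsup|s_j|^{-1/2}\operatorname{Re}b_{s_j}(v_j,v_j)\le0,\qquad\|R_j\|_{L^2(\Gamma\setminus\omega)}^2\lesssim|s_j|^{1/2}.$$

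Along a subsequence, $v_j\rightharpoonup v$ in $H^1$. Testing $s_jv_j=R_j-\sigma\mathcal J\mathcal Nv_j$ against smooth functions shows that $v=0$ outside $\bar\omega$. Since $\omega$ is Lipschitz, for each $\epsilon\in(0,1)$ there is $f\in C_c^\infty(\omega)$ with $\|v-f\|_{H^1}\le\epsilon$.

Expand $b_{s_j}(v_j,v_j)$ using $v_j=f+(v_j-f)$. On smooth functions, $|s_j|^{-1/2}\mathcal N(s_j)\to e^{i\pi/4}$, and likewise for the adjoint. After division by $|s_j|^{1/2}$, the real part of $b_{s_j}(f,f)$ thus tends to $e\cdot\mathbf q(f)/\sqrt2$, and the cross terms have limits of size $O(\epsilon)$. Apply (5.10) to $v_j-f$, which converges strongly in $L^2$. We obtain

$$\frac{\operatorname{Re}b_{s_j}(v_j,v_j)}{|s_j|^{1/2}}\ge\frac\mu{\sqrt2}\|f\|_{H^1}^2+c\,\frac{\|v_j-f\|_{s_j}^2}{|s_j|^{1/2}}-C\epsilon-o(1)\ge c'-C\epsilon-o(1).$$

For small $\epsilon$ this is a contradiction. ∎

### 5.6. Proof of Theorem 1.2(2)

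Let $\varphi$ be a Dirichlet eigenfunction of the ball, with eigenvalue $\lambda$, such that $-\partial_r\varphi=\theta$ on $\Gamma$. Choose $y_*\in C_c^\infty(\Omega)$ with $\int y_*\varphi=-1$.

Suppose that a solution with $\|X\|_{C^m}\le\delta$ leads from $(\varepsilon y_*,0)$ to $0$ in a time $T\le1$. The equations show that $h$ is flat at $0$ and that $X$ is flat at $T$. Extend $X$ by zero to $t>T$, and extend $h$ by zero to $t<0$. Write $\|X\|=\|X\|_{C^4}$, and note that $\varepsilon\lesssim\|X\|$. Let $[h]$ be the norm of $e^{-t}h$ in $L^2(\mathbb R;H^{3/2})\cap H^{1/4}(\mathbb R;H^1)$.

Testing (5.3) against $e^{\lambda t}\varphi$ gives

$$\varepsilon+\int_0^T\!\!\int_\Gamma e^{\lambda t}\theta\,h\,\partial_ry\le C\|h\|_{L^2H^1}^2+C\|X\|^3.\tag{5.11}$$

Let $\mathcal Nh$ be the function with Laplace transform $\mathcal N(s)\hat h$. Maximal regularity for the heat equation gives

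$$\|\partial_ry-\sigma\mathcal J\mathcal Nh\|_{L^2((0,\infty)\times\Gamma)}\lesssim\varepsilon+\|X\|^2.$$

By (5.2), the same bound holds for $\partial_th+\sigma\mathcal J\mathcal Nh$ on $(0,\infty)\times(\Gamma\setminus\omega)$. Lemma 5.2 and Plancherel's theorem now give

$$\iint e^{-2t}\theta\,h\,\mathcal J\mathcal Nh\ge c[h]^2-C\|h\|_{L^2H^1}^2-C(\varepsilon+\|X\|^2)^2.$$

We use twice that $h$ is supported in $[0,T]$. First, the embedding $H^{1/4}(\mathbb R)\subset L^4$ gives $\|h\|_{L^2H^1}^2\lesssim T^{1/2}[h]^2$. Second, on $[0,T]$ the function $e^{(\lambda+2)t}-1$ agrees with a function of size $O(T)$ and Lipschitz norm $O(1)$. By interpolation, its multiplier norm on $H^{1/4}$ is $O(T^{3/4})$. So replacing $e^{-2t}$ by $e^{\lambda t}$ costs $O(T^{3/4}[h]^2)$. For $T\le T_0$ with $T_0$ small, (5.11) becomes

$$\varepsilon+c[h]^2\lesssim\varepsilon\|X\|+\|X\|^3.$$

Take $m$ large. Interpolation on $[0,2]$ gives $\|h\|_{C^4}\lesssim[h]^{0.9}$. The maximum principle for $\varrho$ gives $\|y\|_\infty\lesssim\varepsilon+[h]^{0.9}$. A second interpolation gives $\|X\|^3\lesssim\varepsilon^{2.7}+[h]^{2.43}$. For small $\delta$ the right side is therefore absorbed by the left. This contradicts $\varepsilon>0$. ∎

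### 5.7. Proof of Corollary 1.1

If $\omega$ lies in no closed hemisphere, then $\mu(\omega)<0$ by (5.9).

Now let $\omega$ be a cap of half-angle $\alpha$ centred at $e_0$, and write $\theta=e_0\cdot x=\cos\phi$. For $f$ supported in $\{\theta>0\}$, substitute $f=\theta^{i/2}G$ and then $G=\theta^{-1/2}F$ in (5.8). This gives

$$e_0\cdot\mathbf q(f)=\int\theta|\nabla G|^2-\Big(\frac{|\nabla\theta|^2}{4\theta}+\frac{d-1}2\theta\Big)|G|^2=\int|\nabla F|^2-\big(d-1+\tfrac12\tan^2\phi\big)|F|^2.$$

For $\alpha<\pi/2$, the first Dirichlet eigenvalue of the last form on the cap is continuous and strictly decreasing in $\alpha$. It is positive for small $\alpha$. It is negative near $\pi/2$, as the test function $F=(\cos\phi-\cos\alpha)_+$ shows. The ground state depends only on $\phi$, so this eigenvalue vanishes exactly at $\alpha_d$.

If $\alpha<\alpha_d$, the form is coercive on $H_0^1(\omega)$, so $\mu(\omega)>0$.

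Let $\alpha>\alpha_d$, and suppose that $e\cdot\mathbf q\ge0$ on $C_c^\infty(\omega)$ for some unit vector $e$. By (5.9), $e\cdot x\ge0$ near $e_0$, so $e\cdot e_0>0$. Averaging over the orthogonal maps that fix $e_0$ gives $e_0\cdot\mathbf q\ge0$, which is false. Hence $\mu(\omega)<0$. ∎

## 6. Proof of Theorem 1.1

### 6.1. Reduction and weights

Let $L(t)>0$ be the mean of $2+h(t,\cdot)$, and put $\eta=2+h-L$. Define

$$y(t,x,z)=\varrho\big(t,x,z(1+\eta/L)\big),\qquad0<z<L(t).$$

Then (5.1) holds with $Z=(z\eta/L)\partial_z$. In this section constants may depend on the solution. At $z=L$ we have

$$y=-\sigma\operatorname{div}\frac{\nabla\eta}{\sqrt{1+|\nabla\eta|^2}}=-\sigma\Delta\eta+O_3,\qquad\tilde y=y-\eta\,\partial_zy.\tag{6.1}$$

Multiplying the first identity by $\eta$ and integrating gives $\|\eta(t)\|_{L^2}\lesssim\|y(t)\|_\infty$. So it suffices to prove that $y\equiv0$.

Suppose not. After decreasing $T$, we may assume that $y(T)=0$ and that $y$ vanishes on no interval $[t,T]$ with $t<T$. The heat equation shows that $y$ is flat at $T$, and hence so is $\eta$. Extend both by zero, and extend $L$ as a smooth positive function.

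Let $y_n$, $n\in\mathbb Z^{d-1}$, be the Fourier coefficients of $y$ in $x$, and set

$$\|y(t)\|_*^2=\|y_0\|_{L^2(0,L)}^2+\sum_{n\ne0}|n|^{-2}\|y_n\|_{L^2(0,L)}^2,\qquad S(t)^2=\int_t^{\infty}\|y\|_*^2.$$

Then

$$S(t)>0\ \text{ for }t<T,\qquad S(t)=O\big((T-t)^k\big)\ \text{ for every }k.\tag{6.2}$$

Interpolation on $[t,T+1]$ bounds the $C^3$ norm of $(y,\eta)$ there by $CS(t)^{5/6}$. Therefore

$$|O_2|^2+|O_3|\lesssim S(t)^{5/2}.\tag{6.3}$$

We use a constant $K\ge1$, which will depend only on $L$, a time $t_0\in(T-\frac1{2K},T)$, and a large parameter $\Lambda$. On $I=(t_0,t_0+1/K)$ set

$$\gamma=K\log\Lambda,\qquad\Psi(t)=\frac\Lambda\gamma\big(e^{\gamma(t-t_0)}-1\big),\qquad w=e^\Psi.$$

Then $\Lambda\le\Psi'\le\Lambda^2$ and $\Psi''=\gamma\Psi'$. Moreover, $w$ is a series of exponentials $e^{\lambda t}$ with positive coefficients.

Put $P_n=\partial_t-\partial_z^2+|n|^2$. Below, $V(t,z)$ is smooth on $\{0\le z\le L(t)\}$ and compactly supported in $t\in I$. Double integrals are taken over this region. All constants are independent of $n$, $t_0$ and $\Lambda$.

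### 6.2. Coercivity of the flux in a thin layer

**Lemma 6.1.** *There are $\delta\in(0,\min L)$ and $c,C>0$, depending only on $L$, with the following property. Let $a(t)$ satisfy $\frac12\le a\le2$ and $|a'|\le1$. If $V=0$ for $z\le L(t)-\delta$, then*

$$c\iint w|V|^2\le\operatorname{Re}\int aw\,\bar V\,\partial_zV\big|_{z=L}\,dt+C\iint w|P_nV|^2.$$

*Proof.* It suffices to treat $w=e^{\lambda t}$, uniformly in $\lambda$. Put $\xi=L(t)-z$, $q=L''\xi/2+L'^2/4$, and $W=\sqrt a\,e^{\lambda t/2-L'\xi/2}V$. In the variables $(t,\xi)$,

$$W_t-W_{\xi\xi}+\big(|n|^2-\tfrac\lambda2\big)W=F:=\sqrt a\,e^{\lambda t/2-L'\xi/2}P_nV-\Big(q-\frac{a'}{2a}\Big)W.$$

The boundary integrand equals $-\operatorname{Re}\bar WW_\xi-\frac12L'|W|^2$ at $\xi=0$.

Take the Fourier transform in time, with dual variable $\tau$. Then $-\hat W''+k^2\hat W=\hat F$, where $k^2=i\tau+|n|^2-\lambda/2$ and $b=\operatorname{Re}k\ge0$. Put $\phi=\int_0^\delta|\hat F|\,d\xi$ and $W_0=|\hat W(0)|$.

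The function $G=\hat W'+k\hat W$ satisfies $G'-kG=-\hat F$ and $G(\delta)=0$. So $|G|\le\phi$, and consequently

$$|\hat W(\xi)-e^{-k\xi}\hat W(0)|\le\delta\phi.$$

This has two consequences. First, $\|\hat W\|_{L^2}^2\le2\delta W_0^2+2\delta^3\phi^2$. Second, taking $\xi=\delta$ gives $(1-b\delta)W_0\le e^{-b\delta}W_0\le\delta\phi$. Using also $\phi^2\le\delta\|\hat F\|_{L^2}^2$, we find

$$-\operatorname{Re}\overline{\hat W(0)}\,\hat W'(0)\ge bW_0^2-\phi W_0\ge\frac{W_0^2}\delta-2\phi W_0\ge\frac{W_0^2}{4\delta}+\frac{\|\hat W\|_{L^2}^2}{8\delta^2}-3\delta^2\|\hat F\|_{L^2}^2.$$

Integrate in $\tau$. For small $\delta$, the two positive terms absorb the terms containing $L'$, $q$ and $a'/a$. ∎

### 6.3. Carleman estimates

**Lemma 6.2.** *For fixed $K$ and large $\Lambda$, the following hold.*

1. *If $V=0$ at $z=0$ and at $z=L(t)$, then $\iint w^k|V|^2\lesssim\iint w^k|P_0V|^2$ for $k=1,2$.*
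2. *If $V=0$ at $z=0$ and near $z=L(t)$, then*

$$\iint we^{-\gamma z^2/8}\big(|V|^2+|V_z|^2\big)\lesssim\iint we^{-\gamma z^2/8}|P_nV|^2.$$

*Proof.* (1) Put $U(t,\xi)=w^{k/2}V(t,L\xi)$ for $0<\xi<1$, and $\mathcal S=-L^{-2}\partial_\xi^2-k\Psi'/2$. Then $w^{k/2}P_0V=U_t+\mathcal SU-(L'/L)\xi U_\xi$. Integration by parts gives

$$\|U_t+\mathcal SU\|^2\ge\|\mathcal SU\|^2+\frac{k\gamma}2\iint\Psi'|U|^2-C\|U_\xi\|^2.$$

Pairing $\mathcal SU$ with $U$ gives $\gamma\|U_\xi\|^2\lesssim\|\mathcal SU\|^2+\gamma\iint\Psi'|U|^2$. So all terms containing $U_\xi$ are absorbed when $\gamma$ is large.

(2) Extend $V$ as an odd function of $z$. Put $\Phi=\Psi/2-\gamma z^2/16$ and $U=e^\Phi V$. Then $e^\Phi P_nV=\mathcal SU+\mathcal AU$, where

$$\mathcal S=-\partial_z^2-\Phi_z^2-\Psi'/2+|n|^2,\qquad\mathcal A=\partial_t+2\Phi_z\partial_z+\Phi_{zz}.$$

Integration by parts gives

$$2\operatorname{Re}\langle\mathcal SU,\mathcal AU\rangle=\frac\gamma2\iint\big(\Psi'|U|^2-|U_z|^2-\Phi_z^2|U|^2\big),$$

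$$\|U_z\|^2\le\|\mathcal SU\|\|U\|+\iint\big(\Psi'/2+\Phi_z^2\big)|U|^2.$$

Since $\Phi_z^2\lesssim\gamma^2=o(\Lambda)$, we conclude that

$$\|e^\Phi P_nV\|^2\gtrsim\|\mathcal SU\|^2+\gamma\iint\Psi'|U|^2\gtrsim\|U_z\|^2+\gamma^2\|U\|^2.\qquad∎$$

### 6.4. A backward solution with prescribed flux

**Lemma 6.3.** *If $K$ is large enough, then for all large $\Lambda$ there is a smooth solution $\psi$ of $\psi_t+\psi_{zz}=0$ on $\{t_0<t\le T,\ 0\le z\le L(t)\}$ such that*

$$\psi|_{z=0}=\psi|_{z=L}=0,\qquad|\psi|\lesssim w,\qquad-\psi_z|_{z=L}=aw,$$

*where $\frac12\le a\le2$ and $|a'|\le1$.*

*Proof.* Keep $\xi=L-z$ and $q$ from Lemma 6.1. Put $\nu=\sqrt{\Psi'}$, so that $\nu'=\gamma\nu/2$. For a complex function $B(t,\xi)$, define

$$\psi[B]=\nu^{-1}w\,e^{-L'\xi/2-\gamma\xi^2/8}\operatorname{Im}\big(e^{i\nu\xi}B\big).$$

A direct computation gives

$$(\partial_t+\partial_z^2)\psi[B]=\psi[2i\nu B_\xi+\mathcal DB],\qquad\mathcal D=\partial_t+\Big(\partial_\xi-\frac{\gamma\xi}4\Big)^2-\frac\gamma2-q.$$

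Define $B_0=1$, and $2i\nu\,\partial_\xi B_{j+1}=-\mathcal DB_j$ with $B_{j+1}(t,0)=0$. Each derivative of $B_j$ is $O(\gamma^C\nu^{-j})$. Take $B=\sum_{j\le200}B_j$, so that $2i\nu B_\xi+\mathcal DB=\mathcal DB_{200}$.

Let $\psi_1$ be $\psi[B]$, cut off between $\xi=\frac14\min L$ and $\xi=\frac12\min L$. In the cutoff region the Gaussian factor is at most $\Lambda^{-cK}$. For large $K$, the residual $R=(\partial_t+\partial_z^2)\psi_1$ and its derivatives of order at most two are therefore $O(\Lambda^{-90}w)$. The function $\psi_1$ vanishes at both ends, and

$$-w^{-1}\partial_z\psi_1|_{z=L}=1+\nu^{-1}\operatorname{Im}B_\xi(t,0)=1+O(\gamma^C/\Lambda)\quad\text{in }C^1.$$

It remains to remove $R$. By Lemma 6.2(1) with $k=2$, we have $|\iint RV|\lesssim\Lambda^{-90}\|wP_0V\|_{L^2}$ for every $V$ that vanishes at both ends. The Hahn–Banach theorem gives a function $r$ with $\iint r\,P_0V=\iint RV$ and $\|r/w\|_{L^2}\lesssim\Lambda^{-90}$. Thus $r_t+r_{zz}=-R$ with zero Dirichlet data, in the sense of transposition, and $r$ is smooth by parabolic regularity.

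The weight $w$ varies by a bounded factor on time intervals of length $\Lambda^{-2}$. Local parabolic estimates on cylinders of size $\Lambda^{-2}\times\Lambda^{-1}$ give

$$|r|+|r_z|+|r_{zz}|+|r_{tz}|\lesssim\Lambda^{-80}w\qquad\text{for }t_0<t\le T.$$

So $\psi=\psi_1+r$ has the required properties. ∎

### 6.5. The weighted estimate

**Proposition 6.1.** *There is $p\ge1$ such that, for all $t_0$ close to $T$ and all large $\Lambda$,*

$$\int_{t_0}^Tw\|y\|_*^2\,dt\le\Lambda^p\,\mathcal E,\qquad\mathcal E:=1+\int_{t_0}^TwS^{5/2}\,dt.$$

*Proof.* Take $\delta$ from Lemma 6.1, and put $z_j=L(T)-j\delta/5$. Fix $K$ so that Lemma 6.3 holds and $K(z_2^2-z_3^2)\ge24$. Take $t_0$ so close to $T$ that $|L-L(T)|\le\delta/10$ on $[t_0,T]$.

Let $\zeta(t)$ vanish near $t_0$ and equal $1$ for $t\ge t_0+1/\Lambda$, with $|\zeta'|\lesssim\Lambda$. Note that $w\lesssim1$ where $\zeta\ne1$. Put $V_n=\zeta y_n$, take $a$ from Lemma 6.3, and set

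$$F_n=\iint w|P_nV_n|^2,\qquad Q_n=\operatorname{Re}\int aw\,\bar V_n\,\partial_zV_n\big|_{z=L}\,dt.$$

By (5.1) and (6.3), $\sum_nF_n\lesssim\Lambda\mathcal E$.

**Step 1.** *The mean.* By (6.1), $y_0$ vanishes at both ends. Lemma 6.2(1) gives $\iint w|V_0|^2\lesssim\Lambda\mathcal E$.

**Step 2.** *The total flux is small.* Let $\tilde y_0$ be the mean of $\tilde y$. Green's formula with the function $\psi$ of Lemma 6.3, together with (5.1) and (6.3), gives

$$\int aw\,\zeta^2\,\tilde y_0|_{z=L}\,dt=-\iint\psi\,P_0(\zeta^2\tilde y_0)=O(\mathcal E).$$

By (6.1), $\tilde y_0|_{z=L}$ is the mean of $-\eta\,\partial_zy$. Also $\eta=(-\sigma\Delta_\Gamma)^{-1}(y|_{z=L})+O_3$. Hence

$$\Big|\sum_{n\ne0}|n|^{-2}Q_n\Big|\lesssim\mathcal E.\tag{6.4}$$

**Step 3.** *The flux controls each mode.* For $n\ne0$, put

$$M_n=\iint_{z>z_3}w|V_n|^2,\qquad I_n=\iint_{z<z_3}w\big(|V_n|^2+|\partial_zV_n|^2\big).$$

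Multiply $V_n$ by a cutoff equal to $1$ for $z\ge z_3$ and to $0$ for $z\le z_4$. Lemma 6.1 gives

$$cM_n\le Q_n+C(I_n+F_n).$$

Since $\Psi'\le\Lambda^2$, the local energy estimate gives

$$\iint_{z_2<z<z_1}w|\partial_zV_n|^2\lesssim\Lambda^2M_n+F_n.$$

Now multiply $V_n$ by a cutoff equal to $1$ for $z\le z_2$ and to $0$ for $z\ge z_1$. Lemma 6.2(2) gives

$$I_n\lesssim e^{-\gamma(z_2^2-z_3^2)/8}\Lambda^2M_n+e^{\gamma z_3^2/8}F_n\le\Lambda^{-1}M_n+\Lambda^CF_n.$$

For large $\Lambda$, these inequalities combine to $c(M_n+I_n)\le Q_n+\Lambda^CF_n$. Multiply by $|n|^{-2}$, sum over $n\ne0$, and use (6.4) and Step 1. Removing $\zeta$ costs $O(1)$. ∎

### 6.6. Conclusion

For $t_0$ close to $T$, choose $\Lambda=S(t_0)^{-1/(4p)}$, which is large by (6.2). Let $M=\int_{t_0}^Tw\|y\|_*^2$. Since $w$ increases, $w(t)S(t)^2\le M$ on $[t_0,T]$. Proposition 6.1 then gives

$$M\le\Lambda^p+\Lambda^pS(t_0)^{1/2}M=\Lambda^p+S(t_0)^{1/4}M,$$

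so $M\le2\Lambda^p$. Since $w(t_0+\Lambda^{-1/2})\ge e^{\sqrt\Lambda}$, it follows that

$$S(t_0+\Lambda^{-1/2})^2\le2\Lambda^pe^{-\sqrt\Lambda}\le\tfrac14\Lambda^{-8p}=\tfrac14S(t_0)^2.$$

Thus, with $\beta=1/(8p)$, every $t<T$ close to $T$ satisfies

$$S\big(t+S(t)^\beta\big)\le\tfrac12S(t).$$

Iterate this along $t_{j+1}=t_j+S(t_j)^\beta$. Then $S(t_j)\le2^{-j}S(t_0)$, so the $t_j$ converge to a zero of $S$, which cannot precede $T$. Therefore $T-t_0\lesssim S(t_0)^\beta$ for all $t_0$ close to $T$. This contradicts (6.2), and Theorem 1.1 is proved. ∎

## 7. Epilogue

The box and the drop have the same kind of linear defect. For smooth solutions, the nonlinearity turns it into a complete obstruction in the box, and removes it in the drop when $\mu(\omega)<0$. Several questions remain.

1. **The critical case.** When $\mu(\omega)=0$, in particular for the cap of half-angle $\alpha_d$, the leading quadratic form degenerates. Lower-order terms should then decide.
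2. **Small caps in large time.** Theorem 1.2(2) concerns short times only. We do not know whether a small cap controls the drop after a positive waiting time.
3. **Rough controls and decay rates.** Does Theorem 1.1 persist for the strong solutions of [GM]? How fast can a control on the interface make the temperature in the box decay as $t\to\infty$?
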